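\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{Feature Compression Implies Adversarial Fragility for Every
Nonlinear Feature Map under a Linear Decision Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi et al.\ proved that a classifier which compresses its input from $N$ to
$M$ dimensions with a Gaussian matrix admits targeted attacks of size about
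$\sqrt{M/N}$ times the distance between codewords. We prove the same bound,
up to a factor polylogarithmic in $M$, for every feature map followed by a
linear decision layer. The map is fixed before the codewords are drawn, and
the decision layer may be trained on them in any way. No continuity,
architecture or feature-space margin is assumed. We also show that these
classifiers tolerate much larger random noise. An explicit construction shows
that a logarithmic loss is unavoidable, that our condition on the class radius
is optimal up to logarithms, and that the bound fails for unrestricted
decision functions. The main tool is a reverse hypercontractive inequality
for the smallest eigenvalue of a matrix-valued function.
\end{abstract}

\section{Introduction}

Neural classifiers often withstand strong random noise, yet change their
output under a tiny designed perturbation \cite{szegedy}. Yi, Xie, Zhou, Wu,
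Xu and Mudumbai \cite{yi} attributed this to feature compression: the decision
depends on an input $y\in\R^N$ only through a vector $\h(y)\in\R^M$ with
$M\ll N$. Their main result \cite[Theorem 1]{yi} concerns $\h(y)=Ay$ with a
Gaussian matrix $A$, and a decoder that accepts the image of a ball of radius
$r$ around each codeword. An input at distance $d$ from a codeword can then be
given that codeword's label by a perturbation of size about $\sqrt{M/N}\,d-r$.
For nonlinear $\h$, their Theorem 2 compares worst-case and random directional
derivatives. Being infinitesimal, it does not bound the perturbation needed to
change a decision.

In this paper we prove the finite bound for all nonlinear maps. Fix any
$\h:\R^N\to\R^M$ and draw Gaussian codewords with typical distance $d$. Train
any linear layer on $\h$ that accepts the ball of radius $r$ around the target
codeword. If $r\ge\operatorname{polylog}(M)\,d/\sqrt N$, then with high
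probability there is an attack of size
\[
\operatorname{polylog}(M)\,\sqrt{M/N}\,d .
\]
This covers a linear layer trained on a frozen network of any depth and width.
The bound also holds when the codewords are fixed and the map is random with
an invariant law, as in \cite{yi}. The rate and the condition on $r$ are both
optimal up to logarithms.

The difficulty is that the image of a small ball under a general map may be
extremely thin, with an orientation that depends on its center. A halfspace
could then contain that image and almost nothing else. We rule this out by
showing that, in one fixed system of coordinates, the images of most small
balls are quantitatively full-dimensional. A volume argument then yields the
attack.

\subsection{Related Works}

The closest work is \cite{yi} and its sequel by Gao et al.\ \cite{gao}, which
proves robustness gaps for specific network and data models. Small attacks are
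also known for specific architectures with random weights \cite{bbc,dm}. Our
bound is uniform over all feature maps.

Concentration of measure gives attacks on arbitrary classifiers \cite{fff},
including targeted attacks \cite{goradel}, in terms of the measures of the
decision regions. We make no assumption on these measures. The ball that our
target region must contain can have Gaussian measure below $e^{-N}$.

Gromov's waist inequality \cite{gromov} applies to every continuous
compression, and Lui et al.\ \cite{lui} used waist inequalities to study
dimension reduction. The version for odd maps \cite[Theorem 4.2]{ak} can be
applied to $v\mapsto\h(m+v)-\h(m-v)$, where $m$ is the midpoint of two
codewords. For large $M$ it shows that the images of the two balls of radius
$(\frac12+o(1))\sqrt{M/N}\,d$ usually meet. This settles the case in which $r$
is too large for the two balls to be classified correctly at all. Our theorem
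treats the smaller radii, where they can be. Our lower bounds use maps into
trees, an idea that Alpert and Guth \cite{ag} used to make most fibers small.

Lemma~\ref{lem:reverse} is a matrix analogue of a consequence of Borell's
reverse hypercontractivity \cite{borell}. A forward inequality for
matrix-valued functions appears in \cite{brw}. We start from Forster's
isotropic position \cite{forster}, and then alternately shrink a Gaussian and
whiten a matrix, in the spirit of Eldan's stochastic localization
\cite{eldan}.

\medskip
\noindent{\bf Notations:} $\|\cdot\|$ is the Euclidean norm, $B(y,t)$ is a
closed ball, and $\gamma$ is the standard Gaussian measure on $\R^N$. We write
$A\succeq A'$ if $A-A'$ is positive semidefinite. Logarithms are natural, and
$C$ denotes a large absolute constant whose value may change.

\section{Problem Statement}

Fix a Borel map $\h:\R^N\to\R^M$. The true codeword $\x$ and the target
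codeword $\bc$ are independent with law $\cN(0,\sigma^2I_N)$. Their root mean
square distance is $d=\sigma\sqrt{2N}$. The minimum-distance classifier, which
does not compress, resists all perturbations up to about $d/2$. Some
independence between $\h$ and the codewords is needed for fragility, since the
single feature $\langle y,\bc-\x\rangle$ is just as robust.

Let $\cS=\{y:\|y-\bc\|<r\}$. A \emph{score} is an affine function
$f:\R^M\to\R$, and it \emph{accepts} $y$ as the target if $f(\h(y))>0$. A
score is \emph{valid} if it accepts every point of $\cS$. It may depend
arbitrarily on $\h$, $\x$ and $\bc$. The attacker seeks a short $\w$ such that
$\x+\w$ is accepted. There are two main examples.
\begin{itemize}
\item In a softmax classifier, $f$ is the target logit minus the true logit.
Acceptance means that the target outranks the true class, which is the notion
of attack used in \cite{gao}.
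\item A sphere decoder accepts $y$ when $\h(y)$ lies in an open Euclidean
ball, with any center and radius. This is a score for the map $(\h,\|\h\|^2)$.
In particular, the decoder of \cite[Theorem 1]{yi} accepts $y$ exactly when
$r^2-\|A^\dagger A(y-\bc)\|^2>0$. This is a valid score for the map
\begin{equation}\label{eq:lift}
y\mapsto(Ay,\|A^\dagger Ay\|^2)\in\R^{M+1}.
\end{equation}
\end{itemize}

\section{Theoretical Analysis}

\subsection{Classifiers with Arbitrary Compression Functions}

\begin{theorem}\label{thm:main}
Let $\h:\R^N\to\R^M$ be any Borel map and let $0<\delta\le1/2$. Put
$\lambda=\log((M+1)/\delta)$ and $\Lambda=\lambda\sqrt{\log(2\lambda)}$.

\noindent 1) Suppose that $r\ge C\Lambda d/\sqrt N$. With probability at least
$1-\delta$ over $\x$ and $\bc$, every valid score accepts some $\x+\w$ with
\begin{equation}\label{eq:main}
\|\w\|\le C\Lambda\sqrt{\log(M+1)}\;\sqrt{\frac MN}\;d .
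\end{equation}

\noindent 2) Let $r>0$ and $0<s\le1$, and let $f$ be a random score with any
dependence on $\x,\bc$. Put $\tilde\bc=\sqrt{1-s^2}\,\bc+s\mathbf g$, where
$\mathbf g\sim\cN(0,\sigma^2I_N)$ is independent of $(\x,\bc,f)$. If
\[
sd\le\frac{1}{C\sqrt\lambda}\sqrt{\frac NM}\;r,
\]
then the probability that $f$ is valid but does not accept $\tilde\bc$ is at
most $\delta$.
\end{theorem}

The root mean square of $\|\tilde\bc-\bc\|$ lies between $sd/\sqrt2$ and $sd$.
So the two parts extend the targeted attack and the noise tolerance of
\cite[Theorem 1]{yi} to all feature maps. The detection guarantee in that
theorem does not involve $\h$ and needs no change.

We use three known results.

\begin{lemma}[Gaussian concentration; see \cite{ledoux}]\label{lem:conc}
Let $\mu=\cN(m,s^2I_N)$ and $p,q\in(0,1]$. If $\mu(E)\ge p$, then
\[
\mu\Big\{y:\dist(y,E)>s\big(\sqrt{2\log(1/p)}+\sqrt{2\log(1/q)}\big)\Big\}\le q.
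\]
\end{lemma}

\begin{lemma}[Forster \cite{forster}]\label{lem:forster}
Let $k\ge n$, and suppose that any $n$ of $v_1,\dots,v_k\in\R^n$ are linearly
independent. There is an invertible matrix $T$ such that the vectors
$u_j=Tv_j/\|Tv_j\|$ satisfy $\sum_ju_ju_j^\top=(k/n)I$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.6]{bkms}}, after taking complements]
\label{lem:cont}
Let $U\subset\R^n$ be finite and $0<\epsilon\le1/2$. There is a family of at
most $(n/\epsilon)^{Cn}$ subsets of $U$ such that, for every halfspace $H$,
some member $D$ satisfies $D\subset H$ and
$|(H\cap U)\setminus D|\le\epsilon|U|$.
\end{lemma}

The next estimate is of a standard kind in potential theory.

\begin{lemma}\label{lem:analytic}
Let $\phi$ be holomorphic near the closed unit disc, with $|\phi|\le1$ on the
disc and $\phi(0)\ne0$. For every interval $\mathcal I\subset[0,1/2]$ of
positive length,
\[
\frac1{|\mathcal I|}\int_{\mathcal I}\log\frac1{|\phi(z)|}\,dz
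\le4\log\frac{11}{|\mathcal I|}\cdot\log\frac1{|\phi(0)|}.
\]
\end{lemma}

\begin{proof}
Write $\phi$ as a product of finitely many Blaschke factors
$(z-\omega)/(1-\bar\omega z)$ and a function that is zero-free and bounded by
$1$ in the open disc. Both sides are additive over factors, and
$4\log(11/|\mathcal I|)\ge5$. Harnack's inequality gives the claim with
constant $3$ for the zero-free factor. Applied in $|z|<3/4$, it gives the
claim with constant $5$ for a Blaschke factor with $|\omega|\ge3/4$. If
$|\omega|<3/4$, then $\log(1/|\omega|)>1/4$, while the left side is at most
\[
\log2+\frac1{|\mathcal I|}\int_{\mathcal I}\log\frac1{|z-\omega|}\,dz
\le\log\frac{4e}{|\mathcal I|}\le\log\frac{11}{|\mathcal I|}.\qedhere
\]
\end{proof}

Our main lemma says that Gaussian smoothing rarely leaves a very small
eigenvalue. Applying the scalar inequality to a net of directions would give
an exponent $L$ at least linear in the matrix size $n$. We obtain an exponent
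polylogarithmic in $n$.

\begin{lemma}\label{lem:reverse}
Let $n\ge2$, $0<\eta\le1/2$ and $\ell=\log(n/\eta)$. There is a number
$L=L(n,\eta)$, with $\ell\le L\le C\ell^2\log(2\ell)$, for which the following
holds. Let $F$ be a measurable map from $\R^N$ to the positive semidefinite
$n\times n$ matrices, with $\tr F\le1$ and $\int F\,d\gamma\succeq I/(4n)$.
Define
\[
A_\rho(y)=\int F\big(\rho y+\sqrt{1-\rho^2}\,y'\big)\,d\gamma(y').
\]
Then $A_{1/16}(Y)\succeq e^{-L}I$ with probability at least $1-\eta$ over
$Y\sim\gamma$.
\end{lemma}

\begin{proof}
Put $m=\lceil2\ell\rceil\ge3$, $a=2^{-1/m}$, $b=\sqrt{1-a^2}$,
$\Delta=128\,\ell\log(220\sqrt m)$ and $L=m\Delta$. Let $\nu(\rho,\epsilon)$
be the expected number of eigenvalues of $A_\rho(Y)$ that are at most
$\epsilon$. We claim that, for $1/16\le\rho\le1/8$ and
$0<\epsilon\le e^{-\Delta}$,
\begin{equation}\label{eq:double}
\nu(\rho,\epsilon)\ge\eta\quad\Longrightarrow\quad
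\nu(\rho/a,e^\Delta\epsilon)\ge2\nu(\rho,\epsilon).
\end{equation}
If the lemma failed, we would have $\nu(1/16,e^{-L})\ge\eta$. Then $m$
applications of \eqref{eq:double} would give $\nu(1/8,1)\ge2^m\eta>n$, which
is impossible. It remains to prove \eqref{eq:double}. Write
$\nu=\nu(\rho,\epsilon)$ and $\nu'=\nu(\rho/a,e^\Delta\epsilon)$.

\emph{A coupling.} Let $Y,G_1,G_2$ be independent with law $\gamma$. For
$0\le t\le1$, set
\[
Z=\frac{Y+G_1}{\sqrt2},\qquad
Y_t=aY+b\big(tG_1+\sqrt{1-t^2}\,G_2\big),\qquad
z(t)=\frac{\sqrt2\,\rho}{a+bt}.
\]
The vector $Y_t$ has law $\gamma$. Its correlation is $a$ with $Y$ and
$(a+bt)/\sqrt2\in[1/2,1]$ with $Z$. By the semigroup property of Gaussian
smoothing,
\begin{equation}\label{eq:semi}
\E[A_{\rho/a}(Y)\mid Y_t]=A_\rho(Y_t)=\E[A_{z(t)}(Z)\mid Y_t].
\end{equation}
The values $z(t)$ fill an interval $\mathcal I\subset[0,1/4]$. Since
$b^2=1-4^{-1/m}\ge3/(4m)$, its length is
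$\sqrt2\rho b/(a(a+b))\ge\rho b\ge1/(20\sqrt m)$.

Let $Q$ be the spectral projection of $A_{\rho/a}(Y)$ for the eigenvalues at
most $e^\Delta\epsilon$. Let $k'$ be its rank, so that $\E k'=\nu'$. We study
\[
\phi(z)=\det\big(QA_z(Z)Q+I-Q\big),
\]
which lies in $[0,1]$ for $z\in\mathcal I$.

\emph{The determinant is small on $\mathcal I$.} Fix $z=z(t)$. Let $P$ be the
spectral projection of $A_\rho(Y_t)$ for the eigenvalues at most $\epsilon$.
Let $k$ be its rank, so that $\E k=\nu$. Since
$A_{\rho/a}(Y)\succeq e^\Delta\epsilon(I-Q)$, identity \eqref{eq:semi} gives
\[
\E[\tr P(I-Q)\mid Y_t]\le ne^{-\Delta},\qquad
\E[\tr PA_z(Z)\mid Y_t]\le n\epsilon\le ne^{-\Delta}.
\]
By Markov's inequality, with conditional probability at least $1/2$ both
traces are at most $\zeta=4ne^{-\Delta}$. On that event, each unit vector $v$
in the range of $P$ satisfies $\|v-Qv\|^2\le\zeta$ and
$\|A_z(Z)^{1/2}v\|^2\le\zeta$. As $A_z(Z)\preceq I$, it follows that
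\[
\|A_z(Z)^{1/2}Qv\|^2\le4\zeta,\qquad\|Qv\|^2\ge1/2 .
\]
By the min-max principle, the compression of $A_z(Z)$ to the range of $Q$ has
at least $k$ eigenvalues that are at most $8\zeta\le e^{-\Delta/2}$. Hence
\begin{equation}\label{eq:small}
\E\log\frac1{\phi(z)}\ge\frac{\Delta\nu}{4}\qquad(z\in\mathcal I).
\end{equation}

\emph{Comparison with $z=0$.} Let $F=\sum_{i\ge0}F_i$ be the entrywise
decomposition by Hermite degree, so that $A_z=\sum_iz^iF_i$ in $L^2(\gamma)$.
Put $R^2=\sum_i\|F_i(Z)\|_{\mathrm F}^2$, using the Frobenius norm. Parseval's
identity gives $\E R^2\le1$. Almost surely, the series $\sum_iz^iF_i(Z)$ is
holomorphic in $|z|<1$, and by Fubini's theorem it equals $A_z(Z)$ for almost
every $z\in\mathcal I$. We use it to extend $\phi$ to the disc. The series has
operator norm at most $2R$ for $|z|\le1/2$, and $F_0=\int F\,d\gamma$.
Therefore
\[
\phi(0)\ge(4n)^{-k'},\qquad
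|\phi(z)|\le\max(1,2R)^{k'}\quad(|z|\le1/2).
\]
Lemma~\ref{lem:analytic}, applied to $\phi(z/2)\max(1,2R)^{-k'}$ on
$2\mathcal I$, yields
\[
\frac1{|\mathcal I|}\int_{\mathcal I}\log\frac1{\phi(z)}\,dz
\le4\log(220\sqrt m)\;k'\big(\log(4n)+\log\max(1,2R)\big).
\]
Here $\log(4n)\le2\ell$ and $\log\max(1,2R)\le\ell+2R\eta/n$. Take
expectations and use \eqref{eq:small}, $k'\le n$ and $\E R\le1$. We obtain
$8\ell\nu\le3\ell\nu'+2\eta$. Since $\eta\le\nu$ and $\ell\ge1$, this gives
$\nu'\ge2\nu$.
\end{proof}

We now pass from Gaussian averages to balls. Consider points
$y_1,\dots,y_k\in\R^N$ carrying unit vectors $u_1,\dots,u_k\in\R^n$. Define
\[
\tau_u(y,\rho)=\min_{\|v\|=1}\ \max_{j:\,y_j\in B(y,\rho)}|\langle v,u_j\rangle|,
\]
where an empty maximum is $0$. By \emph{$\rho$-weights} we mean measurable
functions $p_j\ge0$ on $\R^N$ such that $\sum_jp_j\le1$ and $p_j=0$ outside
$B(y_j,\rho)$. We call $(u_j)$ \emph{$(\mu,\rho)$-balanced} if some
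$\rho$-weights satisfy
\begin{equation}\label{eq:bal}
\sum_j\Big(\int p_j\,d\mu\Big)u_ju_j^\top\succeq\frac{I}{4n}.
\end{equation}
For any set $D$ of indices, note that
$\mu\big(\bigcup_{j\in D}B(y_j,\rho)\big)\ge\sum_{j\in D}\int p_j\,d\mu$.

\begin{lemma}\label{lem:iterate}
Let $n,\eta,\ell,L$ be as in Lemma~\ref{lem:reverse}, and put
$\kappa=\sqrt{255/256}$. Let $\mu=\cN(m,s^2I_N)$, and let $J\ge0$ be an
integer with $\kappa^Js\le n^{-1/2}$. If $(u_j)$ is $(\mu,\rho)$-balanced,
then
\[
\mu\Big\{y:\tau_u\big(y,\rho+C_1(1+s)\sqrt L\big)\ge
\frac{e^{-JL/2}}{5\sqrt n}\Big\}\ge1-(J+1)\eta,
\]
where $C_1\ge4/(1-\kappa)$ is an absolute constant.
\end{lemma}

\begin{proof}
We use induction on $J$. Let $p_j$ be weights satisfying \eqref{eq:bal}.

Suppose that $J=0$. For a unit vector $v$, the indices with
$\langle v,u_j\rangle^2\ge1/(8n)$ have total weight at least $1/(8n)$, by
\eqref{eq:bal}. So the union $E_v$ of their balls $B(y_j,\rho)$ has
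$\mu(E_v)\ge1/(8n)$. Take a $1/(8\sqrt n)$-net of the unit sphere with at most
$(17\sqrt n)^n$ points. By Lemma~\ref{lem:conc} and a union bound, with
probability at least $1-\eta$ the point $y$ is within
$Cs\sqrt{n\ell}\le C_1\sqrt L$ of $E_v$ for every $v$ in the net. For such
$y$,
\[
\tau_u\big(y,\rho+C_1\sqrt L\big)\ge\frac1{\sqrt{8n}}-\frac1{8\sqrt n}
\ge\frac1{5\sqrt n}.
\]

Now let $J\ge1$. For $Y\sim\gamma$ put $\mu_Y=\cN(m+sY/16,\kappa^2s^2I_N)$, so
that $\E\mu_Y=\mu$. Apply Lemma~\ref{lem:reverse} to
$F(y)=\sum_jp_j(m+sy)u_ju_j^\top$. With probability at least $1-\eta$,
\[
e^{-L}I\preceq A:=\sum_j\pi_ju_ju_j^\top\preceq I,\qquad
\text{where }\pi_j=\int p_j\,d\mu_Y .
\]
Fix such a $Y$. Put $\xi_j=A^{-1/2}u_j$, $u'_j=\xi_j/\|\xi_j\|$ and
$\rho'=\rho+4s\sqrt L$. Then
\[
\sum_j\pi_j\xi_j\xi_j^\top=I,\qquad\sum_j\pi_j\|\xi_j\|^2=n,\qquad
1\le\|\xi_j\|^2\le e^L.
\]

We show that $(u'_j)$ is $(\mu_Y,\rho')$-balanced. Let $Q\succeq0$ have trace
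$1$, and let $D=\{j:\langle u'_j,Qu'_j\rangle\ge1/(2n)\}$. We have
$\sum_j\pi_j\|\xi_j\|^2\langle u'_j,Qu'_j\rangle=1$, and the indices outside
$D$ contribute at most $1/2$. Hence $\sum_{j\in D}\pi_j\ge e^{-L}/2$. By
Lemma~\ref{lem:conc}, the set $\bigcup_{j\in D}B(y_j,\rho')$ has
$\mu_Y$-measure at least $2/3$. Assign each of its points to the first of
these balls that contains it. This defines $\rho'$-weights $p'_j$ whose matrix
$X=\sum_j(\int p'_j\,d\mu_Y)u'_ju_j'^\top$ satisfies $\tr QX\ge1/(3n)$. The
matrices $X$ arising from all $\rho'$-weights form a bounded convex set. The
minimax theorem therefore gives
\[
\sup_X\lambda_{\min}(X)=\min_Q\sup_X\tr QX\ge\frac1{3n}>\frac1{4n},
\]
which proves that $(u'_j)$ is balanced.

For a unit vector $v$ we have
$\langle v,u_j\rangle=\|\xi_j\|\langle A^{1/2}v,u'_j\rangle$ and
$\|A^{1/2}v\|\ge e^{-L/2}$. Thus $\tau_u\ge e^{-L/2}\tau_{u'}$. Also
$\rho'+C_1(1+\kappa s)\sqrt L\le\rho+C_1(1+s)\sqrt L$. By the induction
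hypothesis for $(u'_j)$ and $\mu_Y$, the set in the statement has
$\mu_Y$-measure at least $1-J\eta$. That set does not depend on $Y$, so
averaging over $Y$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\sigma=1$ and $d=\sqrt{2N}$. Both parts use the following
observation. Given a Gaussian measure, we can find arbitrarily many disjoint
Borel cells of equal measure, with diameters as small as we like and total
measure as close to $1$ as we like. To do so, cut a large cube into small
cubes, cut each of them into pieces of a common tiny measure, and discard the
remainders.

1) Put $n=M+1$, $J=\lceil256\log n\rceil$, $\eta=\delta/(4(J+1))$ and
$L=L(n,\eta)$. Then $\kappa^J\le n^{-1/2}$ and $L\le C\Lambda^2$. Choose
$k\ge n$ cells of equal $\gamma$-measure, diameter at most $1$ and total
measure at least $1/2$. Choose a point $y_j$ in each cell.

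Fix $\epsilon>0$. Choose $z_j\in\R^M$ within $\epsilon$ of $\h(y_j)$ so that
any $n$ of the vectors $v_j=(z_j,1)$ are linearly independent. Take $T$ and
$u_j$ from Lemma~\ref{lem:forster}. The indicators of the cells show that
$(u_j)$ is $(\gamma,1)$-balanced. Put
\[
r_0=1+2C_1\sqrt L,\qquad\tau_0=\frac{e^{-JL/2}}{5\sqrt n},\qquad
E=\{y:\tau_u(y,r_0)\ge\tau_0\}.
\]
The hypothesis on $r$ gives $r_0<r$, and Lemma~\ref{lem:iterate} gives
$\gamma(E)\ge1-\delta/4$.

Let $\Gamma(y)$ be the convex cone generated by $\{u_j:y_j\in B(y,r_0)\}$. For
$y\in E$ we can choose $n$ of these generators in turn, each at distance at
least $\tau_0$ from the span of the earlier ones. Together with the origin they
span a simplex of volume at least $\tau_0^n/n!$ inside the unit ball. That ball
has volume at most $2^n$, so $\Gamma(y)$ covers at least a fraction
\[
p=\big(\tau_0/(2n)\big)^n
\]
of it. Note that $\log(1/p)\le CnJL$.

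Let $q(\xi)=\gamma\{y:\xi\in\Gamma(y)\}$, and call $\xi\ne0$ \emph{popular} if
$q(\xi)\ge p\delta/4$. Let $E'$ be the set of $y\in E$ for which $\Gamma(y)$
contains no popular vector. It is Borel, because $\Gamma$ takes finitely many
values, each on a Borel set. For $\xi$ uniform in the unit ball, Fubini's
theorem gives
\[
p\,\gamma(E')\le\E\big[q(\xi)\mathbf 1\{q(\xi)<p\delta/4\}\big]\le p\delta/4 .
\]
So with probability at least $1-\delta/2$, the cone $\Gamma(\bc)$ contains a
popular vector $\xi$. Condition on such a $\bc$ and fix $\xi$. By
Lemma~\ref{lem:conc}, with probability at least $1-\delta/4$ the point $\x$ is
within
\[
a_0=\sqrt{2\log(4/(p\delta))}+\sqrt{2\log(4/\delta)}
\]
of the closed set $\{y:\xi\in\Gamma(y)\}$. Put
$a=r_0+a_0\le C\Lambda\sqrt{M\log(M+1)}$.

On these events, $T^{-1}\xi$ is a nonzero nonnegative combination of the $v_j$
with $y_j\in B(\bc,r_0)$, and also of the $v_j$ with $y_j\in B(\x,a)$.
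Dividing by its last coordinate gives a common point of the two convex hulls of
the corresponding $z_j$. Hence, with probability at least $1-\delta$, the
polytopes
\[
\conv\{\h(y_j):y_j\in B(\bc,r_0)\}\quad\text{and}\quad
\conv\{\h(y_j):y_j\in B(\x,a)\}
\]
are nonempty and within distance $2\epsilon$ of each other. They are compact
and do not depend on $\epsilon$. Letting $\epsilon\downarrow0$, we conclude
that with probability at least $1-\delta$,
\begin{equation}\label{eq:hulls}
\conv\h(\cS)\cap\conv\h(B(\x,a))\ne\emptyset .
\end{equation}
Every valid score is positive on this intersection. Being affine, it is then
positive at some point of $\h(B(\x,a))$. This proves \eqref{eq:main}.

2) Put $b=(1-s^2)^{1/4}$ and $t=\sqrt{1-b^2}\le s$. We can generate
$(\bc,\tilde\bc)$ by drawing $Z\sim\gamma$ and then two independent points
from $\mu=\cN(bZ,t^2I_N)$. We then draw $f$ from its conditional law given
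$\bc$. Condition on $Z$, so that $\tilde\bc$ is independent of $(\bc,f)$.

Choose $k$ cells of equal $\mu$-measure, diameter at most $t$ and total
measure at least $1-\delta/4$. Independently of $(\bc,f)$, draw $y_j$ from
$\mu$ conditioned on the $j$-th cell. Let $H_f=\{j:f(\h(y_j))\le0\}$. The
conditional probability that we must bound is at most
\begin{equation}\label{eq:noise}
\delta/4+\E\big[\mathbf 1\{f\text{ is valid}\}\,|H_f|/k\big].
\end{equation}
Condition also on the $y_j$. Apply Lemma~\ref{lem:cont}, with
$\epsilon=\delta/8$, to the distinct points $(\h(y_j),j)\in\R^{M+1}$. It gives
at most $e^{CM\lambda}$ index sets, each of size at least $\delta k/8$, such
that every $H_f$ with $|H_f|>\delta k/4$ contains one of them. For each of
these index sets, the union of its cells has measure at least $\delta/16$. By
Lemma~\ref{lem:conc} and a union bound, with probability at least $1-\delta/4$
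each of them contains an index $j$ with
$\|y_j-\bc\|\le Ct\sqrt{M\lambda}$. This distance is less than $r$ when the
constant in the hypothesis is large enough. On this event every valid $f$ has
$|H_f|\le\delta k/4$. So \eqref{eq:noise} is at most $3\delta/4$.
\end{proof}

In \cite{yi} the codewords are fixed and the map is random. Our bound
transfers to that model. Call a random continuous map $\h$ \emph{invariant}
if, for every isometry $U$ of $\R^N$, the map $\h\circ U$ can be coupled with
a copy of $\h$ so that the two differ by an invertible affine map of $\R^M$.
The map \eqref{eq:lift} with Gaussian $A$ is invariant. So is any continuous
network applied to random Fourier features with independent isotropic
frequencies and uniform phases.

\begin{corollary}
Let $\x\ne\bc$ be fixed, let $d=\|\x-\bc\|$, and let $\h$ be invariant. Then
part 1) of Theorem~\ref{thm:main} holds with the probability taken over $\h$.
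\end{corollary}

\begin{proof}
Invertible affine maps preserve \eqref{eq:hulls}. For given $a$ and $r$, its
probability therefore depends on $\x,\bc$ only through $d$. Put
$\sigma=d/\sqrt{2N}$, and draw $\x',\bc'\sim\cN(0,\sigma^2I_N)$ independently
of each other and of $\h$. Let $\x''=\bc'+d(\x'-\bc')/\|\x'-\bc'\|$. Then
$\|\x''-\bc'\|=d$. By concentration of the Gaussian norm,
$\|\x''-\x'\|\le C\sigma\sqrt\lambda$ with probability at least $1-\delta/2$.
Apply \eqref{eq:hulls} to $(\x',\bc')$ with $\delta/2$ in place of $\delta$,
conditionally on $\h$. Increasing $a$ by $C\sigma\sqrt\lambda$ gives
\eqref{eq:hulls} for $(\x'',\bc')$ with probability at least $1-\delta$, and
hence for $(\x,\bc)$.
\end{proof}

\subsection{Nonlinear Compression Functions that Resist Attacks}

We return to Gaussian codewords and show that Theorem~\ref{thm:main} is close
to optimal. Write $\hat r=r/\sigma$.

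\begin{theorem}\label{thm:lower}
Let $M\ge2$ and $0<\hat r\le\sqrt M/C$, and let $N$ be large enough in terms
of $M$ and $\hat r$. Each of the following statements holds, with probability
at least $0.9$, for some continuous piecewise linear map $\h:\R^N\to\R^M$
chosen independently of the codewords.

\noindent 1) Some valid score accepts no point $\x+\w$ with
\[
\|\w\|\le\frac1C\Big(\sqrt{\log(M/\hat r^2)}+\frac1{\hat r}\Big)
\sqrt{\frac MN}\;d .
\]

\noindent 2) We have $\h(\x+\w)\notin\h(\cS)$ whenever
$\displaystyle\|\w\|\le\frac{\sqrt M}{C\hat r}\sqrt{\frac MN}\;d$.
\end{theorem}

By part 1), the logarithmic factor in \eqref{eq:main} cannot be reduced below
order $\sqrt{\log M}$. Also, no bound of the form
$\operatorname{polylog}(M)\sqrt{M/N}\,d$ can hold unless
$\hat r\ge1/\operatorname{polylog}(M)$, whereas Theorem~\ref{thm:main} assumes
$\hat r\ge\operatorname{polylog}(M)$. By part 2), an unrestricted decision
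function can exceed the bound by a factor of nearly $\sqrt M$.

\begin{proof}
Rescale so that $\sigma=1$. Let $k=\lfloor M/2\rfloor$, and let $q$ be an
integer larger than an absolute constant, to be chosen below. Put
$u=\sqrt{2\log q}$ and $\beta=1/(100u)$. Let $v_1,\dots,v_q$ be equally spaced
unit vectors in $\R^2$. For $y\in\R^q$, let $\iota(y)$ be the index of a
largest coordinate, and let $\gap(y)$ be the largest coordinate minus the
second largest. The map
\[
\psi(y)=\min\{1,\gap(y)/\beta\}\,v_{\iota(y)}
\]
is continuous and piecewise linear. For $N\ge kq$, take $k$ disjoint blocks of
$q$ coordinates and set $\h(y)=(\psi(y^{(1)}),\dots,\psi(y^{(k)}))$, adding a
zero coordinate if $M$ is odd. Write $\iota_j=\iota(\bc^{(j)})$.

Let $G$ be standard Gaussian in $\R^q$, and let $\varphi$ and $\Phi$ be the
normal density and distribution function. By Jensen's inequality and
$\E\max_iG_i\le u$, for $t\ge0$ we have
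\[
\Pp(\gap(G)\ge t)=q\int\varphi(\xi+t)\Phi(\xi)^{q-1}d\xi
=\E e^{-t\max_iG_i-t^2/2}\ge e^{-tu-t^2/2}.
\]
Call block $j$ \emph{good} if
\[
\gap(\bc^{(j)})\ge2\beta\qquad\text{and}\qquad
\max_i\x^{(j)}_i-\x^{(j)}_{\iota_j}\ge u/2 .
\]
The first condition has probability at least $0.97$. The second has
probability at least $0.99$ for large $q$, since $\max_iG_i/u\to1$ in
probability and $\x$ is independent of $\bc$. By Markov's inequality, with
probability at least $0.9$ there are at least $k/2$ good blocks. Assume this
from now on.

Changing the value of $\psi$ on a good block of $\bc$ requires a perturbation
of squared norm more than $\beta^2/2$ in that block. So each $y\in\cS$ has
$\psi(y^{(j)})\ne v_{\iota_j}$ in fewer than
\[
m:=2r^2/\beta^2=4\cdot10^4\,r^2\log q
\]
good blocks. Making coordinate $\iota_j$ largest in a good block of $\x$
requires squared norm at least $u^2/8$. So if $\|y-\x\|\le u\sqrt k/6$, then
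coordinate $\iota_j$ fails to be largest in more than $k/4$ good blocks of
$y$. In each of these,
\[
1-\langle v_{\iota_j},\psi(y^{(j)})\rangle\ge1-\cos(2\pi/q)\ge8/q^2 .
\]

1) Consider the score
\[
f(z)=\frac{2k}{q^2}-\sum_{j\text{ good}}
\big(1-\langle v_{\iota_j},z^{(j)}\rangle\big).
\]
It accepts no point of $B(\x,u\sqrt k/6)$. It is valid whenever
$m\le\max(1,k/q^2)$, because on $\h(\cS)$ fewer than $m$ terms of the sum are
nonzero and each is at most $2$. The choice $q=\lfloor(k/r^2)^{1/3}\rfloor$
gives $m\le k/q^2$ and $u\ge\sqrt{\log(M/r^2)}/C$. If $r$ is below a small
absolute constant, the choice $q=\lfloor\exp(1/(4\cdot10^4r^2))\rfloor$ gives
$m\le1$ and $u\ge1/(Cr)$, and we take the better of the two choices. For
larger $r$, the term $1/r$ is absorbed by the logarithm.

2) Take $q=\lfloor\exp(k/(16\cdot10^4r^2))\rfloor$. Then $m\le k/4$ and
$u\ge\sqrt M/(Cr)$. Points of $\h(\cS)$ differ from $(v_{\iota_j})_j$ in fewer
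than $k/4$ good blocks, while points of $\h(B(\x,u\sqrt k/6))$ differ from it
in more than $k/4$ good blocks. The two sets are therefore disjoint.
\end{proof}

\section{Conclusions}

Up to logarithms, the attack rate $\sqrt{M/N}$ of \cite{yi} follows from the
feature dimension and the linearity of the last layer, whatever fixed map
produces the features. For fixed $\delta$, our extra factor is
$(\log M)^{3/2}\sqrt{\log\log M}$, and a factor $\sqrt{\log M}$ is necessary.
The exact power remains open. For Gaussian linear maps, the constant in
\cite{yi} remains sharper. Our proof shows that the attack exists but gives no
efficient way to find it. With more than two softmax classes, it makes the
target outrank the true class, though not necessarily all other classes at
once.

\end{document}
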